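# The Loss Surface of Narrow Neural Networks for Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees against bad local minima for non-polynomial neurons usually let the width grow with the number of samples, unless the data are linearly separable. Liang, Sun, Li and Srikant suggested that classification should not need this, but their theorem for classes on different subspaces still requires a width proportional to the sample size. We show that, in two standard statistical models of such data, the required width depends neither on the sample size nor on the dimension. For elliptical classes, two strictly convex neurons added to an arbitrary network remove all bad local minima of the population loss, provided the first layer is no wider than the dimension gap between the classes. If one class lies in a hyperplane and the other is a mixture of $K$ log-concave distributions, then $2K+1$ first-layer neurons suffice in an input-convex network of any depth. In both models the classification error itself has no bad valleys, even for ReLU neurons. On $n$ samples its barriers have height $O(\sqrt{V/n})$, where $V$ is the VC dimension. Counterexamples show that the width $2K+1$ is optimal up to a factor of about two, and that the subspace condition alone is not enough.

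## 1 Introduction

A common explanation for the success of gradient methods is that the local minima of a neural network all perform about equally well [2]. Most proofs of such statements rely on over-parameterization. They stop applying when the network is fixed and more data arrive, and they do not address the test error.

For regression, a width independent of the sample size $n$ is known to suffice for polynomial neurons [3, 4]. For general neurons, bad valleys disappear once a layer has $n$ neurons [4, 5, 6], although bad local minima can persist [7]. For the population loss, barriers shrink as the width tends to infinity [8], but bad valleys exist at every finite width for some distributions [4]. Even Gaussian inputs admit bad local minima [9]. Recent positive results treat special teachers, for example planar ones with a skip connection [10].

For classification, narrow networks are well behaved on linearly separable data [11, 1]. A special neuron with a special regularizer removes bad local minima in general [12], but leaves traps at infinity. The work closest to ours is that of Liang, Sun, Li and Srikant [1]. They observed that a hinge-type loss only asks for the correct sign, so over-parameterization might be unnecessary. For classes on different subspaces with dimension gap $\Delta r$, they proved that all local minima have zero training error. Except for quadratic neurons, however, their theorem needs at least $2n/\Delta r$ neurons, and hence more parameters than samples.

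Our contributions are the following.

- For centered elliptical classes, such as Gaussians on subspaces, **two** neurons suffice in the architecture of [1]. The output weights may have any signs. The accompanying deep network is arbitrary, provided the whole first layer has at most $\Delta r$ neurons.
- Suppose one class is an arbitrary distribution on a hyperplane and the other is a mixture of $K$ log-concave distributions. Then **$2K+1$** neurons suffice in a network of any depth with positive weights above the first layer. A cluster thus costs two neurons, however many samples it contains.
- In both settings we construct a path from every parameter to arbitrarily small test error, with an arbitrarily small barrier. This excludes bad valleys at infinity and covers ReLU neurons.
- We transfer the paths to finite samples, with no regularizer and no bound on the weights.
- We give counterexamples for the width, the signs and the distributional assumptions.

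The use of directions invisible to one class comes from [1], and the splitting of coinciding neurons goes back to [14]. The proof for elliptical classes is related to rank-deficiency arguments in low-rank optimization [15]. The proof for log-concave classes uses an inequality of Busemann [16] and Ball [17], in the way it is used for shadow systems in convex geometry [18, 19, 20]. We know of no earlier application of this inequality to loss surfaces.

Section 2 gives definitions, Section 3 states the results, and Section 4 examines the conditions. Section 5 concludes. The proofs are in the appendices.

## 2 Preliminaries

**Network models.** *Model I* is the architecture of [1]:
$$f(x;\theta)=a_0+\sum_{j=1}^M a_j\sigma(w_j^\top x)+f_D(x),\qquad f_D(x)=g(W_Dx;\vartheta).$$
Here $W_D\in\mathbb R^{M_D\times d}$ is trainable and $g$ is measurable. Thus $f_D$ can be any feedforward network with $M_D\ge0$ first-layer neurons.

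*Model II* replaces the first branch by an input-convex network [13] of depth $H\ge1$:
$$h_1=\sigma(Wx+b),\qquad h_{l+1}=\sigma(A_lh_l+U_lx+b_l),\qquad f(x;\theta)=a_0+a^\top h_H+f_D(x).$$
Here $W\in\mathbb R^{M\times d}$, and all entries of $a$ and the $A_l$ are positive. For each value of its parameters, $f_D$ is affine on each of at most $N$ convex sets that partition $\mathbb R^d$. Every ReLU network has this property for some $N$, and $N=1$ if $f_D\equiv0$.

**Data distribution.** The pair $(X,Y)$ takes values in $\mathbb R^d\times\{-1,1\}$, and both labels have positive probability. Throughout, $X$ has moments of all orders, and neurons, losses and $g$ grow at most polynomially.

**Loss and error.** The population loss is $L(\theta)=\mathbb E\,\ell(-Yf(X;\theta))$. We write $L=L_++L_-$ for the contributions of the two labels. The network predicts $1$ when $f\ge0$, and $R(\theta)$ is its test error. The empirical loss and training error on $n$ independent samples are $\hat L_n$ and $\hat R_n$.

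We say that $L$ has **no bad valley** if, for every $\theta$ and every $\varepsilon>0$, some continuous path starts at $\theta$, stays in $\{L\le L(\theta)+\varepsilon\}$, and ends in $\{L\le\varepsilon\}$. The same definition applies to $R$.

## 3 Main Results

### 3.1 Conditions

**Assumption 1 (Loss function).** The function $\ell$ is continuous and non-decreasing, with $\ell(-\infty)=0$ and $\ell(0)>0$.

We call $\ell$ *smooth* if it is also $C^2$, with derivatives of polynomial growth, and $\ell'>0$ wherever $\ell>0$. The polynomial hinge loss $\max\{1+z,0\}^p$ with $p\ge3$, the logistic loss and the sigmoid loss are smooth. All three are also log-concave.

**Assumption 2 (Elliptical data).** The distribution is a finite mixture. Component $k$ has a fixed label $y_k$ and the form $X=B_k\gamma_k$, where $B_k$ has full column rank. The law of $\gamma_k$ is invariant under orthogonal maps and has no atom at $0$.

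Let $V_k$ be the range of $B_k$, and define the dimension gap
$$\Delta r=\min_k\Big(\dim\sum_lV_l-\dim\sum_{l\ne k}V_l\Big).$$
With one component per class, this is the quantity $\Delta r$ of [1]. The assumption covers centered Gaussians and uniform distributions on spheres or ellipsoids in subspaces. The subspaces may have a large intersection and need not be orthogonal.

**Assumption 3 (Log-concave data).** There is a vector $e$ such that almost surely $e^\top X=0$ when $Y=-1$, and $e^\top X\ne0$ when $Y=1$. The positive class is a mixture of $K$ distributions, each with a log-concave density on some affine subspace.

Gaussians, uniform distributions on convex bodies and point masses are all allowed as components. The negative class can have any shape inside its hyperplane.

### 3.2 Main Results

**Theorem 1 (Elliptical data).** *Suppose Assumptions 1 and 2 hold, and consider Model I with $M+M_D\le\Delta r$.*

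*(a) If $\sigma$ is convex and not affine, and $M\ge3$, then neither $L$ nor $R$ has a bad valley.*

*(b) Suppose $\ell$ is smooth, and $\sigma$ is $C^2$ with $\sigma''>0$ and derivatives of polynomial growth. If $M\ge2$, then every local minimum $\theta^*$ of $L$ satisfies $L(\theta^*)=R(\theta^*)=0$.*

**Remark:** (i) Part (b) covers softplus. Part (a) also covers ReLU and leaky ReLU. (ii) Zero loss is usually approached only as the weights grow. Part (b) then says that there are no local minima at all, and part (a) shows that no bad valley extends to infinity.

For a single hidden layer, the obstruction to local minimality is visible at second order. It therefore passes to the empirical loss.

**Proposition 1.** *In the setting of Theorem 1(b), let $f_D\equiv0$ and $2\le M<\Delta r$. At every critical point of $L$ with $a_1,\dots,a_M\ne0$, the Hessian has a negative eigenvalue. Almost surely, each bounded set of parameters contains no local minimum of $\hat L_n$ once $n$ is large enough.*

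The next theorem needs no symmetry, only one direction of dimension gap, and no upper bound on the width.

**Theorem 2 (Log-concave data).** *Suppose Assumptions 1 and 3 hold and $\ell$ is log-concave. Consider Model II with $\sigma$ convex, non-decreasing, non-constant and bounded below. Let $M\ge2KN+1$.*

*(a) For every $\theta$ there is $\xi\in\mathbb R^M$ such that, along the ray $W+t\xi e^\top$, $t\ge0$, the loss $L_-$ is constant, and $L_+$ is non-increasing and tends to $0$. Moreover, $L$ has no bad valley. Both statements also hold for $R$.*

*(b) Suppose in addition that $\ell$ is smooth and $\sigma$ is strictly convex. Suppose either that $\ell>0$ everywhere, or that the $K$ densities are strictly log-concave where they are positive. Then every local minimum $\theta^*$ of $L$ satisfies $L(\theta^*)=R(\theta^*)=0$.*

**Remark:** With a Gaussian positive class and $f_D\equiv0$, any number $M\ge3$ of softplus neurons suffices, for every dimension, mean, covariance and depth. The proof moves only $W$ and $a_0$, so the other parameters may be trained or frozen.

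We now give a finite-sample statement that holds on the whole parameter space. Let $V$ be the VC dimension of the sets $\{x:f(x;\theta)\ge0\}$.

**Theorem 3 (Finite samples).** *Suppose the conditions of Theorem 1(a) or Theorem 2(a) hold. Draw $n$ samples from any distribution within total variation distance $\eta$ of the model. For $0<\delta<1/2$, put*
$$\varepsilon_n=C\Big(\eta+\sqrt{\frac{V+\log(1/\delta)}{n}}\Big),$$
*where $C$ is an absolute constant. With probability at least $1-\delta$, from every $\theta$ there is a path on which $\hat R_n\le\hat R_n(\theta)+\varepsilon_n$, and which ends with training and test error at most $\varepsilon_n$. If $\ell\le1$, the same holds for the losses in place of the errors.*

**Remark:** For a ReLU network of fixed depth with $P$ parameters, $V=O(P\log P)$ [23]. For one hidden layer of fixed width and $\eta=0$, no local minimum is therefore separated from good classifiers by a barrier higher than $O(\sqrt{d\log d/n})$. At a fixed width, the guarantee of [1] covers only $n\le M\Delta r/2$ samples. The present guarantee improves as $n$ grows.

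## 4 Discussions

### 4.1 Number of Neurons

The linear dependence on $K$ in Theorem 2 is necessary.

**Proposition 2.** *Let $\ell$ satisfy Assumption 1 and let $\sigma$ be as in Theorem 2. For every $K\ge3$ there is a distribution satisfying Assumption 3 with the following property. For Model II with $H=1$, $f_D\equiv0$ and $M=K-1$, we have $\inf L=0$, but $L$ has a bad valley.*

### 4.2 Signs and Data Distributions

Theorem 1 allows arbitrary signs but restricts both classes. Theorem 2 leaves one class free but restricts the signs. The two freedoms cannot be combined.

**Proposition 3.** *Consider the logistic loss and one hidden layer of softplus neurons, with or without hidden biases, and with output weights of arbitrary sign. For all $M\ge2$ and $q\ge1$, there are two classes on subspaces with $\Delta r=q$, the positive one a centered Gaussian, such that $\inf L=0$ but $L$ has a strict local minimum with $R>0$.*

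In particular, the subspace condition alone does not give a benign population loss at any finite width.

### 4.3 Open Problems

We do not know whether Theorem 1 holds for $M>\Delta r$ when $f_D\equiv0$. Theorem 3 bounds the depth of empirical local minima, but does not exclude shallow ones with large weights. Finally, we prove no bound on the running time of gradient methods.

## 5 Conclusions

For elliptical and log-concave subspace data, the width that removes bad local minima and bad valleys is independent of the sample size. The guarantees concern the test error as well as the training error. In these models, this confirms the expectation of [1] that a benign loss surface for classification does not require over-parameterization.

## A Additional Results in Section 3

### A.1 Two Lemmas

The first lemma shows that it is enough to improve one class.

**Lemma 1.** *Let $\theta(t)$, $t\ge0$, be a continuous path on which $L$ is non-increasing. Suppose that on one class the law of $f(X;\theta(t))$ does not depend on $t$. Suppose that on the other class $Yf(X;\theta(t))\to\infty$ almost surely, and that for large $t$ it is bounded below by a fixed polynomial in $\|X\|$. Then $\theta(0)$ admits the paths required in the definition of no bad valley. The same holds for $R$.*

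**Proof.** Suppose the improving class is the positive one. The other case is symmetric. By dominated convergence, there is $A$ such that lowering $a_0$ by $A$ gives $L_-\le\varepsilon/2$. For the same reason, there is $T$ such that $\theta(T)$, with $a_0$ lowered by $A$, has $L_+\le\varepsilon/2$.

Follow the path to $\theta(T)$, and then lower $a_0$ by $A$. During this last step $L_-$ does not increase and $L_+\le\varepsilon/2$. ∎

For the second lemma, consider Model I under Assumption 2. Let $W$ stack all $m=M+M_D$ first-layer weight vectors as rows. On component $k$, the output depends only on
$$z=Z_k\gamma_k,\qquad Z_k=WB_k.$$
Put $P_k=(\sum_{l\ne k}V_l)^\perp$ and $E_k=B_k^\top P_k$. Then
$$\dim E_k=\dim P_k-\dim(P_k\cap V_k^\perp)\ge\Delta r.$$
Adding vectors of $P_k$ to the rows of $W$ adds arbitrary vectors of $E_k$ to the rows of $Z_k$, and changes no other $Z_l$. We call this a *private move*. Let $\Pi_k$ be the orthogonal projection onto $E_k$.

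**Lemma 2 (Trading shared weights for private weights).** *If $m\le\Delta r$, there is a continuous path $W^\tau$, $0\le\tau\le1$, with $W^0=W$, such that for every $k$ the matrix $Z_k^\tau=W^\tau B_k$ has these properties.*

1. *The law of $Z_k^\tau\gamma_k$ does not depend on $\tau$.*
2. *For $\tau>0$, the only vector in the row space of $Z_k^\tau$ orthogonal to $E_k$ is $0$.*
3. *The rows of $Z_k^1$ lie in $E_k$.*

**Proof.** Write $Z_k=U_k+C_k$ with $U_k=Z_k\Pi_k$. Since $\dim E_k\ge m$, the singular value decomposition gives $U_k=(U_kU_k^\top)^{1/2}Q_k$, where $Q_k$ has orthonormal rows in $E_k$. Define
$$U_k^\tau=(U_kU_k^\top+\tau C_kC_k^\top)^{1/2}Q_k.$$
Start from $\sqrt{1-\tau}\,W$. For each $k$, apply a private move that adds $U_k^\tau-\sqrt{1-\tau}\,U_k$, using a fixed linear right inverse of $B_k^\top:P_k\to E_k$. This defines a continuous path with
$$Z_k^\tau=U_k^\tau+\sqrt{1-\tau}\,C_k.$$
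Property 3 is immediate.

Since $U_k^\tau C_k^\top=0$, we have $Z_k^\tau(Z_k^\tau)^\top=Z_kZ_k^\top$. Hence $Z_k^\tau=Z_kO$ for an orthogonal matrix $O$, which gives property 1.

If $(Z_k^\tau)^\top\alpha\perp E_k$, then $(U_k^\tau)^\top\alpha=0$. Thus $\|U_k^\top\alpha\|^2+\tau\|C_k^\top\alpha\|^2=0$. For $\tau>0$ this gives $C_k^\top\alpha=0$, and so $(Z_k^\tau)^\top\alpha=0$. ∎

We will also use that $p^\top\gamma_k\ne0$ almost surely for each $p\ne0$. This follows from orthogonal invariance and the absence of an atom at $0$.

### A.2 Proof of Theorem 1

**(a)** If some $a_j=0$, move $w_j$ to $0$. Then change $a_j$ to $1$ while adjusting $a_0$ to compensate. The function $f$ stays the same. Since $M\ge3$, we may therefore assume that $a_1$ and $a_2$ are nonzero and have the same sign. We treat the positive sign. For the negative sign, exchange the roles of the classes.

Follow the path of Lemma 2 to $\tau=1$. This preserves the law of $f$ on every component.

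For each positive component $k$, let $\delta_k\in E_k$ be the first row of $Z_k^1$ minus its second row. If this difference is zero, take any nonzero $\delta_k\in E_k$. By a private move, add $t\delta_k/a_1$ to the first row and $-t\delta_k/a_2$ to the second.

With $D=\delta_k^\top\gamma_k$, the two neurons now contribute
$$a_1\sigma(z_1+tD/a_1)+a_2\sigma(z_2-tD/a_2).$$
Almost surely $D\ne0$, and $z_1-z_2$ equals $D$ or $0$. For almost every $t>0$, the derivative in $t$ is
$$D\,\big[\sigma'(z_1+tD/a_1)-\sigma'(z_2-tD/a_2)\big].$$
This is non-negative, because the difference of the two arguments has the sign of $D$. It tends to $|D|(\sigma'(\infty)-\sigma'(-\infty))>0$.

Hence $f$ increases pointwise to $\infty$ on the positive class and is unchanged on the negative class. Lemma 1 applies to both $L$ and $R$.

**(b)** Let $\theta^*$ be a local minimum with $L(\theta^*)>0$. For small $\tau>0$, the point given by Lemma 2 is close to $\theta^*$ and has the same loss, so it is also a local minimum. We work at this point.

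Put $\lambda=\ell'(-Yf)\ge0$, and let $\mathbb E_k$ denote expectation on component $k$. Call component $k$ *active* if $\mathbb E_k\lambda>0$. Since $L>0$, some component is active. Stationarity in $a_0$ gives $\mathbb E[\lambda Y]=0$, so there is an active component of each label.

**Claim 1: every $a_j$ is nonzero.** If $a_j=0$, a small change of $w_j$ gives another local minimum with the same $\lambda$. Stationarity in $a_j$ then gives $\mathbb E[\lambda Y\sigma(w^\top X)]=0$ for all $w$ near $w_j$.

Take an active $k$ and $v\in P_k$ with $B_k^\top v\ne0$. Differentiating twice along $v$ gives $\mathbb E_k[\lambda\sigma''(z_j)(v^\top X)^2]=0$, which is impossible.

**Claim 2: on every component, $G_j:=\mathbb E_k[\lambda\sigma'(z_j)\gamma_k]=0$.** Consider the orthogonal map that fixes the row space of $Z_k$ and negates its orthogonal complement. It preserves the law of $\gamma_k$, and it preserves $z$ and hence $\lambda$. So $G_j$ lies in the row space of $Z_k$.

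Stationarity under private moves of $w_j$, together with $a_j\ne0$, gives $G_j\perp E_k$. Property 2 of Lemma 2 gives $G_j=0$.

**Claim 3: the Hessian in $(w_1,w_2)$ is not positive semidefinite.** Take the inner product of $G_1-G_2=0$ with the difference of the first two rows of $Z_k$. This gives
$$\mathbb E_k\big[\lambda\,(\sigma'(z_1)-\sigma'(z_2))(z_1-z_2)\big]=0.$$
By strict convexity, $z_1=z_2$ almost surely on $\{\lambda>0\}$. On $\{\lambda=0\}$ we have $\ell''(-Yf)=0$, because $\ell'$ is at its minimum there.

Take an active $k$ and $v$ as in Claim 1. Move $w_1,w_2$ in the directions $\eta_1v/a_1$ and $\eta_2v/a_2$. Up to the positive weight of the component, the second derivative of $L$ is
$$\mathcal Q_k(\eta)=\Gamma_k(\eta_1+\eta_2)^2-y_k\beta_k\Big(\frac{\eta_1^2}{a_1}+\frac{\eta_2^2}{a_2}\Big),$$
where
$$\Gamma_k=\mathbb E_k[\ell''(-Yf)\sigma'(z_1)^2(v^\top X)^2],\qquad \beta_k=\mathbb E_k[\lambda\sigma''(z_1)(v^\top X)^2]>0.$$
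If $\mathcal Q_k(1,-1)\ge0$ for active components of both labels, then $1/a_1+1/a_2=0$. In that case
$$\mathcal Q_k(\eta)=(\eta_1+\eta_2)\big[\Gamma_k(\eta_1+\eta_2)-y_k\beta_k(\eta_1-\eta_2)/a_1\big],$$
which takes negative values. This proves the claim.

Claim 3 contradicts local minimality. Hence $L(\theta^*)=0$, and $R\le L/\ell(0)$ gives $R(\theta^*)=0$. ∎

### A.3 Proof of Proposition 1

Since $M<\Delta r$, each $Z_k$ has a unit vector $e_k\in E_k$ in its kernel. By orthogonal invariance, every component therefore puts mass near $z=0$. One of the two labels has $yf\le0$ at $z=0$, so $L>0$ at every parameter.

Suppose $\nabla L=0$, $\nabla^2L\succeq0$ and $a_1,\dots,a_M\ne0$. Fix the output weights and write $L=\sum_k\Psi_k(Z_k)$. Define a symmetric matrix $S_k$ by
$$\xi^\top S_k\eta=\nabla^2\Psi_k(Z_k)[\xi e_k^\top,\eta e_k^\top].$$
These directions are private moves, so $S_k\succeq0$.

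Orthogonal invariance gives $\nabla\Psi_k(Z_kO)=\nabla\Psi_k(Z_k)O$. Reflection in $e_k$ shows that $\nabla\Psi_k\,e_k=0$. For $p\perp e_k$, differentiate the identity along $O=\exp(t(pe_k^\top-e_kp^\top))$ and pair the result with $\eta e_k^\top$. This gives $\eta^\top S_kZ_kp=\eta^\top\nabla\Psi_k\,p$. Hence $\nabla\Psi_k=S_kZ_k$, and
$$0=\langle W,\nabla_WL\rangle=\sum_k\operatorname{tr}(Z_k^\top S_kZ_k).$$
Every term is non-negative, so $S_kZ_k=0$ and $\nabla\Psi_k=0$. This is the conclusion of Claim 2. The proof of Claim 3 now contradicts $\nabla^2L\succeq0$.

For the second statement we use the uniform law of large numbers. Almost surely, $\hat L_n$, its first two derivatives and the empirical averages $\hat{\mathbb E}$ below converge uniformly on bounded sets, since their integrands are continuous in $\theta$ and have integrable envelopes.

Suppose local minima of $\hat L_n$ converge to $\theta^*$ along a subsequence. Then $\nabla L(\theta^*)=0$ and $\nabla^2L(\theta^*)\succeq0$, so some $a_j^*=0$. Pass to a further subsequence on which $a_j$ has a constant sign or is zero. Choose a component $k$ that is active at $\theta^*$ and has $y_ka_j\ge0$, and choose $v$ as in Claim 1. Then
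$$\hat{\mathbb E}[\lambda\sigma''(z_j)(v^\top X)^2]\le|a_j|\,\hat{\mathbb E}[\ell''(-Yf)\sigma'(z_j)^2(v^\top X)^2].$$
For $a_j\ne0$, this is the second-order condition in $w_j$ along $v$. For $a_j=0$, it follows from the argument of Claim 1. The left side has a positive limit and the right side tends to zero, a contradiction. ∎

### A.4 A Reciprocal Convexity Lemma

We use two classical facts.

- **Prékopa [21].** Integrating a log-concave function over some of its variables gives a log-concave function.
- **Dubuc [22].** Suppose non-negative functions satisfy $\varphi_{1/2}(\frac{s+s'}2)\ge\sqrt{\varphi_0(s)\varphi_1(s')}$ for all $s,s'$, and all three have the same finite positive integral. Then $\varphi_1(\cdot+v)=\varphi_0$ almost everywhere for some vector $v$.

Let $\mu$ be a finite measure with a log-concave density $p$ on an affine subspace, concentrated on $\{u>0\}$, where $u=e^\top x$. Let $\Phi(r,x)\ge0$ be log-concave on $\mathbb R^M\times\mathbb R^d$ and bounded by a polynomial in $\|x\|$. Define
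$$\Lambda(\xi)=\int\Phi(u\xi,x)\,d\mu(x).$$
Write $x=(u,s)$, with affine coordinates $s$ on the slices of constant $u$, and put
$$F(u,r)=\int\Phi(r,(u,s))\,p(u,s)\,ds.$$
This is finite, because integrable log-concave densities decay exponentially. It is log-concave by Prékopa's theorem.

The integrand of $\Lambda$ is not jointly log-concave in $(\xi,x)$, because of the product $u\xi$. The following argument, due to Busemann and Ball [16, 17], handles this product.

**Lemma 3.** *The function $1/\Lambda$ is convex, with values in $(0,\infty]$. Moreover, suppose $\Lambda$ takes the same positive value at $\xi_0$, $\xi_1$ and their midpoint $\xi_{1/2}$. Then for some $u>0$,*
$$F(u,u\xi_0)=F(u,u\xi_{1/2})=F(u,u\xi_1)>0.\tag{1}$$

**Proof.** If $u$ is constant on the affine subspace, then $\Lambda(\xi)=F(u,u\xi)$ is log-concave, and both claims follow. Otherwise $\Lambda(\xi)=\int_0^\infty F(u,u\xi)\,du$.

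Fix $0<\kappa<1$ and put $\xi_\kappa=(1-\kappa)\xi_0+\kappa\xi_1$. We may assume $\Lambda_i:=\Lambda(\xi_i)>0$ for $i=0,1$. Let $u_i(\tau)$, $0<\tau<1$, be the quantile function of the density $F(u,u\xi_i)/\Lambda_i$. This density is continuous and positive inside its support, so $u_i$ is $C^1$ and
$$F(u_i,u_i\xi_i)\,u_i'=\Lambda_i.$$
Define $u(\tau)$ and $\alpha(\tau)$ by
$$\frac1u=\frac{1-\kappa}{u_0}+\frac{\kappa}{u_1},\qquad \alpha=\frac{\kappa u}{u_1}.$$
Then
$$(u,u\xi_\kappa)=(1-\alpha)(u_0,u_0\xi_0)+\alpha(u_1,u_1\xi_1),\qquad u'=(1-\alpha)\frac{uu_0'}{u_0}+\alpha\frac{uu_1'}{u_1}.$$
Apply log-concavity of $F$ and the arithmetic–geometric mean inequality, and then the geometric–harmonic mean inequality:
$$F(u,u\xi_\kappa)\,u'\ \ge\ \Big(\frac{u\Lambda_0}{u_0}\Big)^{1-\alpha}\Big(\frac{u\Lambda_1}{u_1}\Big)^{\alpha}\ \ge\ \Big(\frac{1-\kappa}{\Lambda_0}+\frac{\kappa}{\Lambda_1}\Big)^{-1}.$$
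The integral of the left side over $\tau\in(0,1)$ is at most $\Lambda(\xi_\kappa)$. This proves convexity.

Under the additional hypothesis, with $\kappa=1/2$, both inequalities are equalities for almost every $\tau$. Equality in the second forces $u_0\equiv u_1\equiv u$. All three quantities in (1) then equal $\Lambda_0/u'(\tau)$ for almost every $\tau$. ∎

### A.5 Proof of Theorem 2

**(a)** Split each positive component according to the cell of $f_D$ and the sign of $u=e^\top x$. This gives $J\le2KN$ pieces, each with a log-concave density.

On a given piece, let $f_r$ be the network with first-layer bias $b+r$, and with $f_D$ replaced by the affine function it equals on that cell. Then $f_r(x)$ is jointly convex in $(r,x)$. Since $\ell$ is non-decreasing and log-concave,
$$\Phi(r,x)=\ell(-f_r(x))$$
is log-concave. Since $\sigma$ is bounded below, $f_r$ is bounded below by a polynomial in $\|x\|$, uniformly in $r$. For the error $R$, use $\Phi=\mathbf 1\{f_r(x)<0\}$ instead.

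Replacing $W$ by $W+\xi e^\top$ does not change $f$ on the negative class. It turns $L_+$ into $\sum_{i=1}^J\Lambda_i(\xi)$, and Lemma 3 applies to each $\Lambda_i$. For pieces with $u<0$, replace $(e,\xi)$ by $(-e,-\xi)$.

By Fatou's lemma, each $\Lambda_i$ is lower semicontinuous. The set $\{\xi:\Lambda_i(\xi)>\Lambda_i(0)\}$ is therefore open and convex, and it does not contain $0$. So it lies in a half-space $\{\nu_i^\top\xi>0\}$.

The space $\{\xi:\sum_j\xi_j=0\}$ has dimension $M-1\ge J$. It contains some $\xi\ne0$ with $\nu_i^\top\xi\le0$ for all $i$. Indeed, either these functionals have a common nonzero null vector there, or they form a basis of the dual space and we can solve $\nu_i^\top\xi=-1$ for all $i$.

Thus $\Lambda_i(t\xi)\le\Lambda_i(0)$ for all $t\ge0$. For $0\le t<t'$, convexity of $1/\Lambda_i$ gives
$$\Lambda_i(t\xi)\ge\min\{\Lambda_i(0),\Lambda_i(t'\xi)\}=\Lambda_i(t'\xi).$$
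So every $\Lambda_i$ is non-increasing along the ray.

The vector $\xi$ has entries of both signs. Whenever $u\ne0$, some first-layer output therefore tends to $\infty$, while the others stay bounded below. The weights above the first layer are positive, so $f\to\infty$. Dominated convergence gives $L_+\to0$, and Lemma 1 completes the proof.

**(b)** Let $\theta^*$ be a local minimum, and suppose first that $L_+(\theta^*)>0$. All $\Lambda_i$ are non-increasing along the ray, so local minimality makes each of them constant on an initial segment. For a piece with $\Lambda_i(0)>0$, Lemma 3 gives (1) with $\xi_0\ne\xi_1$.

For this $u$ and $\kappa\in\{0,\frac12,1\}$, put
$$\varphi_\kappa(s)=\Phi(u\xi_\kappa,(u,s))\,p(u,s).$$
Dubuc's theorem gives $v$ with $\varphi_1(s+v)=\varphi_0(s)$ almost everywhere. If the slice is a single point, take $v=0$.

Log-concavity gives $\varphi_{1/2}(s+v/2)\ge\varphi_0(s)$ almost everywhere. The integrals agree, so equality holds almost everywhere. Hence, for almost every $s$ with $\varphi_0(s)>0$, both $\Phi$ and $p$ satisfy the midpoint inequality for log-concavity with equality.

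Equality for $\Phi$ forces the first-layer pre-activations at the two endpoints to agree. Otherwise strict convexity of $\sigma$ would make the midpoint inequality strict in the first layer. This strictness would propagate to $\Phi$, because the upper weights are positive, $\sigma$ is strictly increasing, and $\ell$ is strictly increasing where it is positive. Since $u(\xi_1-\xi_0)\ne0$, we conclude that $v\ne0$.

If $p$ is strictly log-concave, equality for $p$ is now a contradiction.

If instead $\ell>0$ everywhere, then $\varphi_0$ and $\varphi_1$ are positive on the same convex set $\{p(u,\cdot)>0\}$. Its interior is therefore invariant under translation by $v$. By midpoint equality and continuity, $\log p$ is affine on every segment $[s,s+v]$ in this interior. These segments overlap, so $\log p$ is affine on entire lines. This contradicts integrability.

Hence $L_+(\theta^*)=0$. In particular, $\ell$ vanishes exactly on some interval $(-\infty,z_*]$. Lower $a_0$ by $\delta$. This raises $L_+$ by at most $\ell(z_*+\delta)=o(\delta)$. If $L_-(\theta^*)>0$, Fatou's lemma shows that it lowers $L_-$ by at least a positive constant times $\delta$, for small $\delta$. That contradicts local minimality. Thus $L(\theta^*)=0$, and so $R(\theta^*)=0$. ∎

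### A.6 Proof of Theorem 3

We use the VC inequality [24]. For a class of sets of VC dimension at most $V$, with probability at least $1-\delta$, all empirical frequencies are within $C_0\sqrt{(V+\log(1/\delta))/n}$ of the corresponding probabilities.

Apply it for each label $y$ to the sets $\{Y=y,\ f(X;\theta)\ge c\}$. They have VC dimension at most $V$, because $c$ can be absorbed into $a_0$. By limits and complements, the bound extends, up to a constant factor, to the other three inequalities between $f$ and $c$. For $\ell\le1$ we also have
$$\ell(z)=\int_0^1\mathbf 1\{\ell(z)>\tau\}\,d\tau.$$
Consequently, for a suitable $C$, both $\hat R_n$ and $\hat L_n$ are uniformly within $\varepsilon_n/3$ of $R$ and $L$ computed under the model. So are the test error and test loss under the sampling distribution.

Take the path of Theorem 1(a) or Theorem 2(a) with $\varepsilon=\varepsilon_n/3$. Along it,
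$$\hat R_n\le R(\theta)+2\varepsilon_n/3\le\hat R_n(\theta)+\varepsilon_n.$$
At its end, the training and test errors are at most $2\varepsilon_n/3$. The argument for the losses is identical. ∎

## B Additional Results in Section 4

### B.1 Proof of Proposition 2

Write $x=(s,u)\in\mathbb R^M\times\mathbb R$, and let $e_1,\dots,e_M$ be the standard basis of $\mathbb R^M$. The negative class has mass $1/2$ and is uniform on the vertices of the cube $[-1,1]^M\times\{0\}$. The positive class has $K=M+1$ components, each uniform on a segment:

- the segments $\{\frac32e_j\}\times[-1,1]$, each of mass $(\frac12-\beta)/M$;
- the segment $\{0\}\times[-1,1]$, of mass $\beta$.

Here $0<\beta\le c:=\min\{2^{-M-1},1/(16M)\}$. Two neurons with pre-activations $\pm Tu$, together with a suitable $a_0$, show that $\inf L=0$.

Write $W=(W_s,W_u)$. Let $\mathcal O$ be the open set of parameters for which $W_s$ is invertible and $\|W_s^{-1}W_u\|_\infty<1$. Whenever $W_sv+W_u=0$, we have $f(s,u)=f(s-uv,0)$. Also, either some vertex is misclassified, which gives $R\ge c$, or $f<0$ on the whole cube by convexity.

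**Inside $\mathcal O$** there is such a $v$ with $\|v\|_\infty<1$. The central segment then projects into the cube, so $R\ge\beta$ and $L\ge\beta\ell(0)$.

**On the boundary of $\mathcal O$** there is such a $v$ with $\|v\|_\infty=1$. This is clear if $W_s$ is invertible. Otherwise, take a limit of solutions from inside $\mathcal O$ and add a suitable null vector of $W_s$. If $|v_j|=1$, a quarter of the $j$-th segment projects into the cube. Hence $R\ge c$ and $L\ge c\ell(0)$.

Finally, take $a_j=1$, $W_s=TI$, $W_u=0$ and $b_j=-5T/4$. This point lies in $\mathcal O$. On the cube, $f\le a_0+M\sigma(0)$. On the outer segments, $f\ge a_0+\sigma(T/4)+(M-1)\inf\sigma$. Choose $a_0$ very negative, then $T$ large, and then $\beta$ small, so that $L<c\ell(0)/2$.

Any path from this point to a loss below $\beta\ell(0)$ must cross the boundary of $\mathcal O$. It therefore climbs by at least $c\ell(0)/2$. ∎

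### B.2 Proof of Proposition 3

Let $\ell(z)=\sigma(z)=\log(1+e^z)$. Write $x=(s,u,v)\in\mathbb R^M\times\mathbb R^q\times\mathbb R^q$, and put $f^*(s)=-\sum_j\sigma(s_j)$.

In the positive class, $(s,u)$ is standard Gaussian and $v=0$. Let $p_+$ be the density of $s$ in this class.

In the negative class, $u=0$, the density $p_-$ of $s$ is proportional to $p_+e^{-f^*}$, and $v=\rho(s)\gamma$. Here $\gamma$ is an independent standard Gaussian vector, and $\rho$ is a bounded positive function chosen below.

Choose the class probabilities so that $f^*$ is the log-odds of $Y$ given $s$. Then $\Delta r=q$, and $\inf L=0$ as in Section B.1.

Consider the parameter with $a_j=-1$, $w_j=(e_j,0,0)$ and all biases zero. It computes $f^*$ and has positive error. The loss is even in the weights on $u$, and separately even in the weights on $v$. So their gradients vanish, and the Hessian splits into three blocks.

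**The weights on $s$, the output weights and the biases.** Since $f^*$ is the true log-odds given $s$, the gradient vanishes and this block equals $\mathbb E[\ell''(f^*)\nabla f\nabla f^\top]$. It is positive definite if the functions
$$1,\qquad \sigma(s_j),\qquad \sigma'(s_j),\qquad s_l\,\sigma'(s_j)$$
are linearly independent.

In a linear relation among them, applying $\partial_j\partial_l$ for $j\ne l$ shows that the coefficients of $s_l\sigma'(s_j)$ vanish, since $\sigma''$ is not constant. For each $j$, what remains is that $\alpha\sigma(t)+(\beta t+\delta)\sigma'(t)$ is constant. Differentiating gives $(\alpha+\beta)\sigma'+(\beta t+\delta)\sigma''=0$. Letting $t\to\infty$ gives $\alpha+\beta=0$, and then $\alpha=\beta=\delta=0$.

**The weights on $u$.** Up to a positive factor, each coordinate of $u$ contributes the block
$$\mathbb E_+\big[\ell''(-f^*)\,\sigma'(s)\sigma'(s)^\top+\ell'(-f^*)\operatorname{diag}\sigma''(s)\big]\succ0.$$

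**The weights on $v$.** Since $f^*<0$, we have $\ell''(f^*)\ge\ell'(f^*)/2$. Up to a positive factor, each coordinate of $v$ therefore contributes a block that is at least
$$\mathbb E_-\big[\rho^2\,\ell'(f^*)\,\Xi(s)\big],\qquad \Xi(s)=\tfrac12\sigma'(s)\sigma'(s)^\top-\operatorname{diag}\sigma''(s).$$
At the points $s^{(i)}=T(2e_i-\mathbf 1)$, we have $\sum_i\Xi(s^{(i)})\to I/2$ as $T\to\infty$. Fix $T$ so that this sum is positive definite.

Choose $\rho$ so that the probability density proportional to $\rho^2\ell'(f^*)p_-$ puts nearly equal masses, and nearly all its mass, in small balls around these $M$ points. Since $\Xi$ is bounded and continuous, the block is then positive definite.

The gradient vanishes and the Hessian is positive definite, so the parameter is a strict local minimum. ∎
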